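# SwapCheck: Certifying Multiple Time-Series Markov Boundaries with as Many Swaps as Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-series variable selection algorithm can report its solutions as a Cartesian product of equivalence classes, found by swapping one series at a time in a reference Markov boundary. That this product is the true solution set is an assumption, called Interchangeability. We ask how many series must be swapped at once in order to verify it. The answer is the number $L$ of lags in the forecasting window, however large the boundary is: if all swaps of at most $L$ series preserve the optimal forecast, then all swaps do. We prove this for stationary Gaussian processes under a testable Granger-type condition, and for smooth nonlinear processes with lagged coupling and an arbitrary target. For $s$ classes of size $k$, verification takes $\Theta(k^{\min(s,L)})$ Markov blanket tests. The result is sharp in three ways. Swapping $L-1$ series does not suffice. Weakening the Granger-type condition by one lag makes verification coNP-complete. Over finite alphabets, $2^L-1$ swaps can be necessary.

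## 1 Introduction

A **Markov boundary** (MB) of a target series is a minimal set of series whose last $L$ values forecast the target as well as the last $L$ values of all series. Redundant measurements give a target many MBs. A practitioner who reads them as alternative explanations, or as alternative sensor layouts, needs each reported MB to be correct.

The ChronoEpilogi algorithm of Vareille, Linardi, Tsamardinos and Christophides [VLTC24] first finds one MB. For each member it collects the series that can replace that member while the others stay fixed. It then outputs the Cartesian product of these classes. The output can be huge: $7\cdot10^{24}$ MBs are reported for the Traffic dataset, and at most 20 per target are evaluated. The others rest on **Interchangeability**, the assumption that the MBs form such a product.

We ask: *how many series have to be swapped at the same time before the whole product can be trusted?* One might expect the answer to be one, or else the size $s$ of the MB. It is $\min(s,L)$.

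The reason is temporal. A replacement series may contain a disturbance that originated before the window. The disturbance can pass from one swapped series to another, but each passage takes a time step, so at most $L$ swaps interact inside the window.

We make this precise in two settings and show that swaps of at most $L$ series certify the product (*Claim 1*). Interchangeability thereby becomes verifiable, by a procedure we call **SwapCheck**. In the Gaussian setting, the forecasts of all solutions are signed sums of the forecasts of these small swaps (*Claim 2*). The number of swaps is optimal, and so is the order of the number of tests (*Claim 3*). The Gaussian hypothesis cannot be weakened by a single lag (*Claim 4*), and the nonlinear result does not extend to finite alphabets (*Claim 5*).

## 2 Preliminaries

Let $\mathbf X$ be a set of $N$ series and $T$ a real target series, which may belong to $\mathbf X$. We forecast $T_0$ and write $Y[l]=Y_{-l}$. The *window* of $Y$ is $(Y[1],\dots,Y[L])$.

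A set $S\subseteq\mathbf X$ is a *Markov blanket* if $T_0$ is independent of all windows given the windows of $S$. An MB is an inclusion-minimal blanket. A *blanket test* decides whether a given set is a blanket. As in [VLTC24], tests are taken to be correct.

**Definition 2.1** (Swaps)**.** Fix disjoint classes $C_1,\dots,C_s\subseteq\mathbf X$ and a *reference* $X=(X^1,\dots,X^s)$ with $X^i\in C_i$.

- A *candidate* is an element $\tau$ of $\mathcal P=C_1\times\dots\times C_s$. It is *valid* if it is a blanket.
- Its swapped set is $J(\tau)=\{i:\tau_i\ne X^i\}$, and $\mathcal P_r=\{\tau:|J(\tau)|\le r\}$.
- The product is *sound* if every candidate is valid, and *exact* if it equals the set of all MBs.

The equivalence phase of ChronoEpilogi verifies that the candidates in $\mathcal P_1$ are valid.

**Example 2.1.** Let $X^1,X^2,\varepsilon$ be independent Gaussian white noises, $T_u=X^1_{u-1}+X^2_{u-1}+\varepsilon_u$, and $L=2$. Two backup meters suffer from delayed cross-talk:
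$$Y^1_u=X^1_u+X^2_{u-1},\qquad Y^2_u=X^2_u+X^1_{u-1}.$$
Either backup can replace its original, because the other original lets us subtract the cross-talk. The two backups together are not a blanket (Theorem 5.1).

**Definition 2.2** (Degree)**.** A map from $\mathcal P$ to a real vector space has *degree at most $d$* if it is a sum of maps that each depend on at most $d$ coordinates of $\tau$.

Our first setting is Gaussian. Let $\hat T$ be the conditional mean of $T_0$ given all windows, and let $\mathcal W(S)$ be the linear span of the windows of $S$. For centered Gaussian processes, $T_0-\hat T$ is independent of all windows, so $S$ is a blanket if and only if $\hat T\in\mathcal W(S)$.

**Assumption 2.1** (Direct relevance)**.** The process $(\mathbf X,T)$ is centered, stationary and Gaussian. For every $i$ we have $\hat T\notin E_i$, where
$$E_i=\operatorname{span}\{Y[l]:\ Y\in C_j,\ 1\le j\le s,\ 1\le l\le 2L-1,\ \text{and } (j\ne i \text{ or } l>L)\}.$$

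Thus the windows of a class cannot be made up for by its own older values together with longer windows of the other classes. Suppose the reference is valid and the additional lags do not improve the optimal forecast. The condition is then a conditional dependence of Granger type [Gra69], which one likelihood-ratio test per class can check.

**Example 2.2.** Suppose the reference is valid, its values are linearly independent, and all series in the classes are finite linear filters of it. Then $\hat T\notin E_i$ whenever some value of $X^i$ used by $\hat T$ occurs in no generator of $E_i$. This covers Example 2.1. It also covers classes of time-shifted copies that pass the single-swap test, as in the synthetic benchmark of [VLTC24]. Each such copy has the value inside its window, and hence not beyond it.

Our second setting requires neither Gaussianity nor stationarity, and places no condition on the target.

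**Assumption 2.2** (Lagged coupling)**.** For some $m$, the reference values at lags $1,\dots,L+m$ have an almost everywhere positive joint density. Every $Y\in C_i$ satisfies
$$Y_u=g_Y(X^i_u;\ X_{u-1},\dots,X_{u-m}),$$
where $g_Y$ is $C^\infty$ and is a diffeomorphism of $\mathbb R$ in its first argument when the other arguments are fixed.

## 3 The SwapCheck Algorithm

SwapCheck takes the output of a single-swap search. It first checks that no class can be dropped, and then tests random candidates. Let $K$ be the product of the $\min(s,L)$ largest class sizes.

**Algorithm 1** SwapCheck

```
Require: disjoint classes C_1,...,C_s, max lag L, error level α
1: for i = 1,...,s do
2:     if the series outside C_i form a blanket then return NOT EXACT
3: repeat ⌈K ln(1/α)⌉ times
4:     draw a candidate τ uniformly at random
5:     if τ is not a blanket then return NOT EXACT
6: return EXACT
```

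A deterministic variant replaces lines 3–5 by a test of every candidate in $\mathcal P_L$.

**Complexity analysis.** With classes of size at most $k$, Algorithm 1 makes at most $s+\lceil k^{L}\ln(1/\alpha)\rceil$ tests, while the product can have $k^s$ members. The deterministic variant makes at most $s+(N+1)^L$ tests.

The following theorem is **Claim 1**. All proofs are in Appendix B.

**Theorem 3.1** ($L$ swaps suffice)**.** *Suppose that every candidate in $\mathcal P_1$ is valid, and that Assumption 2.1 or Assumption 2.2 holds. Then the valid candidates are the zeros of a map of degree at most $L$. Consequently:*

1. *If every candidate in $\mathcal P_L$ is valid, the product is sound.*
2. *If the product is not sound, at least a fraction $1/K$ of the candidates is invalid.*
3. *SwapCheck accepts every exact product and rejects any other with probability at least $1-\alpha$. Its deterministic variant is always correct.*

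In the Gaussian setting we prove more, without requiring exact equivalence (**Claim 2**). Let $H$ be the Hilbert space spanned by the process. Put $e(\tau)=\operatorname{dist}(\hat T,\mathcal W(\tau))$, so that $e(\tau)^2$ is the excess mean squared error of $\tau$.

**Theorem 3.2** (Forecasts and errors)**.** *Suppose that Assumption 2.1 holds and that $e(\tau)<\min_i\operatorname{dist}(\hat T,E_i)$ for all $\tau\in\mathcal P_1$. Then there are bounded linear projections $\Pi_\tau$ of $H$ onto $\mathcal W(\tau)$ such that $\tau\mapsto\Pi_\tau$ has degree at most $L$. Each forecast $\Pi_\tau\hat T$ is therefore a signed sum of the forecasts $\Pi_\sigma\hat T$ with $\sigma\in\mathcal P_L$. Moreover, with $\kappa=\max_{\sigma\in\mathcal P_L}\|I-\Pi_\sigma\|$,*
$$\max_{\tau\in\mathcal P}e(\tau)\ \le\ \kappa\,\Big(\sum_{j\le L}2^j\binom sj\Big)\max_{\sigma\in\mathcal P_L}e(\sigma).$$

## 4 Worst-Case Framework

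Three families of stationary processes show the limits of Theorem 3.1. All white noises below are independent and standard Gaussian. In each family, $\mathbf X$ consists of the classes and $T$.

**Ring.** Let $s,L,k\ge2$, $d=\min(s,L)$ and $a>1$. Take white noises $X^1,\dots,X^s,\varepsilon$, and set
$$T_u=\sum_{i\le s}X^i_{u-1}+\varepsilon_u,\qquad Y^i_u=X^i_u+aX^{i^+}_{u-1}\quad(i\le d),$$
where $i^+=i+1$ for $i<d$ and $d^+=1$. For $i\le d$, the class $C_i$ consists of $Y^i$ and $k-1$ copies of $X^i$. For $i>d$, it consists of $k$ copies of $X^i$.

**Subset sum.** Let $L\ge2$ and $\Delta=L-1$. Let $c_1,\dots,c_n$ and $q>\max_i c_i$ be positive integers. Take white noises $P^i,Q^i$ for $1\le i\le n$, $D^b$ for $0\le b\le 2n$, and $\xi,\varepsilon$. Set
$$R^i_u=P^i_u-Q^i_u,\qquad R^{n+i}_u=P^i_{u-\Delta}-Q^i_{u-\Delta}-\xi_u,\qquad R^0_u=\sum_i c_iP^i_{u-\Delta}-q\,\xi_u,$$
$$Z^b_u=R^b_u+D^b_{u-\Delta},\qquad T_u=\sum_iP^i_{u-1}+\xi_{u-1}+\sum_b\big(D^b_{u-1}+Z^b_{u-L}\big)+\varepsilon_u .$$
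The classes are the pairs $\{P^i,Q^i\}$, with reference $P^i$, and the singletons $\{D^b\}$ and $\{Z^b\}$.

**Counter.** Let $s=2^L-1$ and $X^i_u=(U^{i,1}_u,\dots,U^{i,L}_u)$, where all $U^{i,h}_u$ are independent and $U^{i,h}_u$ is uniform on $\mathbb Z/2^h\mathbb Z$. Define bits by $\beta^0_u=U^{1,1}_u$ and
$$\beta^h_u=\mathbf 1\Big[\sum_iU^{i,h}_u+(2^{h-1}-1)\,\beta^{h-1}_{u-1}\equiv0 \pmod{2^h}\Big],\qquad 1\le h\le L .$$
The $h$-th component of $Y^i_u$ is $U^{i,h}_u+\beta^{h-1}_{u-1}$ modulo $2^h$. The classes are $\{X^i,Y^i\}$ and the target is $T_u=\beta^L_{u-1}$.

## 5 Worst-Case Results

**Claim 3.** Both the number of swaps and the number of sampled candidates are optimal, the latter up to a constant.

**Theorem 5.1.** *The Ring satisfies Assumptions 2.1 and 2.2. A candidate is invalid exactly when it contains all of $Y^1,\dots,Y^d$, so every swap of fewer than $d=\min(s,L)$ series is valid. If $s\le L$, the invalid candidate explains at most a fraction $a^{-2}$ of $\operatorname{Var}\hat T$.*

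*Consider any algorithm that decides exactness from blanket tests, with error probability at most $1/3$, under the hypotheses of Theorem 3.1. On some input with $s$ classes of size $k$, it makes at least $k^d/12$ tests in expectation.*

Started from the reference, the equivalence phase of ChronoEpilogi returns exactly the classes of the Ring. Gaussian laws satisfy the Composition property. Hence Theorem D.3 of [VLTC24], which derives soundness from Composition alone, does not hold as stated. The Ring does not contradict the main theorem of that paper, which also assumes Interchangeability.

**Claim 4.** The bound $2L-1$ in Assumption 2.1 cannot be lowered.

**Theorem 5.2.** *Fix $L\ge2$. The Subset sum processes satisfy Assumption 2.1 with $2L-2$ in place of $2L-1$. All their single swaps are valid, and every blanket meets every class. Nevertheless, no bounded number of swaps certifies soundness on this family, and deciding soundness from its coefficients is coNP-complete.*

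**Claim 5.** Finite alphabets can require exponentially more swaps. In the Counter, the reference has full support and each $Y^i_u$ is a bijective function of $X^i_u$ given the past. This is the finite analogue of Assumption 2.2.

**Theorem 5.3.** *In the Counter, the only invalid candidate is the one that swaps all $2^L-1$ series.*

## 6 Related work

TIE* [SLLA13] and TMFBS [BT21] search for multiple MBs without assuming a product structure. They address a more general problem than ours, with worst-case test counts exponential in the size of the MB. SES [LAF+17] and ChronoEpilogi [VLTC24] avoid that cost by returning products built from equivalences between single variables. Wang and Wang [WW20] test whether an MB is unique, which is exactness for singleton classes. Lines 1–2 of SwapCheck apply that leave-one-out idea to classes. We know of no earlier result that bounds, in terms of the window length, the number of simultaneous swaps needed to certify a product.

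Our tools are classical. Inverting a linear system by a triangular recursion is standard in control [SM69], where observability from every large subset of sensors has also been studied [ST16]. Definition 2.2 is known as junta degree [ASS23], and Lemma A.2 is the usual interpolation and minimum-distance argument for such maps. The congruences in the Counter are the extremal example for the covering problem of Erdős settled in [CV70].

## 7 Conclusions

We have shown that (a) the window length is the number of simultaneous swaps needed to certify a large product of MBs, in both a Gaussian and a nonlinear setting, (b) the resulting sampling test is optimal up to a constant, and (c) the bound fails if the Gaussian hypothesis loses one lag or the smooth setting is replaced by finite alphabets.

The results concern population quantities, and we report no experiments. The constant $\kappa$ in Theorem 3.2 depends on the process and may be large. SwapCheck saves work when $s>L$. When $s\le L$, Theorem 5.1 shows that in the worst case any method based on blanket tests needs a number of tests proportional to the size of the product. For finite alphabets we prove only a lower bound, and leave open whether some function of $L$ always suffices.

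## A Additional information on preliminaries

**Lemma A.1.** *The product is exact if and only if it is sound and no set $\mathbf X\setminus C_i$ is a blanket.*

*Proof.* Supersets of blankets are blankets. If no $\mathbf X\setminus C_i$ is a blanket, every blanket therefore meets every class and contains a candidate. If the product is also sound, the candidates are precisely the minimal blankets. Conversely, an exact product is sound, and a blanket $\mathbf X\setminus C_i$ would contain an MB that is not a candidate. □

For $A\subseteq J(\tau)$, let $\tau|_A$ agree with $\tau$ on $A$ and with the reference elsewhere. For a map $f$ on $\mathcal P$, put
$$\hat f(\tau,A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}f(\tau|_{A'}).$$

**Lemma A.2.** *Let $f$ have degree at most $L$. Then*
$$f(\tau)=\sum_{A\subseteq J(\tau),\ |A|\le L}\hat f(\tau,A).\tag{1}$$
*In particular, if $f$ vanishes on $\mathcal P_L$, it vanishes everywhere. If $f$ is not identically zero, it is nonzero on at least a fraction $1/K$ of $\mathcal P$.*

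*Proof.* Möbius inversion gives (1) with the sum over all $A\subseteq J(\tau)$. If $|A|>L$, each summand of $f$ ignores some coordinate in $A$, so its alternating sum is zero. This proves (1).

Now choose $\tau$ and $A$ with $\hat f(\tau,A)\ne0$ and $|A|$ as large as possible. Then $|A|\le L$. Fix any choice of the coordinates outside $A$. For $A'\subseteq A$, complete this choice to a candidate $\sigma^{A'}$, using $\tau$ on $A'$ and the reference on $A\setminus A'$. By Möbius inversion and the maximality of $|A|$,
$$\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}f(\sigma^{A'})=\sum_{A\subseteq A''\subseteq J(\sigma^A)}\hat f(\sigma^A,A'')=\hat f(\tau,A)\ne0 .$$
So $f$ is nonzero on at least one of the $\prod_{i\in A}|C_i|\le K$ completions of every such choice. □

## B Theorems and proofs

*Proof of Theorem 3.2.* By stationarity, the backshift $B$, defined by $B\,Y[l]=Y[l+1]$, is unitary on $H$. Let $\varphi_i\neq0$ be the component of $\hat T$ orthogonal to $E_i$.

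Fix $Y\in C_i$, and let $\sigma\in\mathcal P_1$ use $Y$ in class $i$ and the reference elsewhere. If $\varphi_i$ were orthogonal to the window of $Y$, it would be orthogonal to $\mathcal W(\sigma)$. This would give $e(\sigma)\ge\|\varphi_i\|=\operatorname{dist}(\hat T,E_i)$, contrary to the hypothesis. Hence there is a largest $p\in\{1,\dots,L\}$ with $\langle\varphi_i,Y[p]\rangle\ne0$. Define
$$\psi_{Y,l}=\frac{B^{\,l-p}\varphi_i}{\langle\varphi_i,Y[p]\rangle},\qquad 1\le l\le L .$$

For $Z\in C_j$ and $l\le l'\le L$, unitarity gives
$$\langle\psi_{Y,l},Z[l']\rangle=\frac{\langle\varphi_i,Z[p+l'-l]\rangle}{\langle\varphi_i,Y[p]\rangle},\qquad p\le p+l'-l\le 2L-1 .\tag{2}$$
There are three cases that we need.

- If $j\ne i$, then (2) is zero, because $\varphi_i\perp E_i$.
- If $Z=Y$ and $l'>l$, then (2) is zero. This follows from the maximality of $p$ when $p+l'-l\le L$, and from $\varphi_i\perp E_i$ otherwise.
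- If $Z=Y$ and $l'=l$, then (2) equals one.

For $v\in H$ and a candidate $\tau$, define recursively in $l$
$$\gamma^\tau_{i,l}(v)=\langle\psi_{\tau_i,l},v\rangle-\sum_{j\le s}\sum_{l'<l}\langle\psi_{\tau_i,l},\tau_j[l']\rangle\,\gamma^\tau_{j,l'}(v),\tag{3}$$
and put $\Pi_\tau v=\sum_{i,l}\gamma^\tau_{i,l}(v)\,\tau_i[l]$. This is a bounded linear map into $\mathcal W(\tau)$.

Suppose $v=\sum_{j,l'}\gamma_{j,l'}\tau_j[l']$ lies in $\mathcal W(\tau)$. Pairing $v$ with $\psi_{\tau_i,l}$ and using the three cases shows that the numbers $\gamma_{i,l}$ satisfy (3). Hence $\Pi_\tau v=v$, and $\Pi_\tau$ is a projection onto $\mathcal W(\tau)$.

We claim that $\tau\mapsto\gamma^\tau_{i,l}$ is a sum of maps, each depending only on a set of at most $l$ coordinates that contains $i$. The first term of (3) depends only on $\tau_i$. By induction, each summand of $\gamma^\tau_{j,l'}$ depends on a set of at most $l-1$ coordinates that contains $j$. Its factor in (3) depends only on $\tau_i$ and $\tau_j$, so only $i$ has to be added to that set. This proves the claim. Multiplication by $\tau_i[l]$ adds no coordinate, so $\tau\mapsto\Pi_\tau$ has degree at most $L$.

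Apply (1) to $\Pi_\tau\hat T$ and to $r(\tau)=(I-\Pi_\tau)\hat T$. Each value is a signed sum of at most $\sum_{j\le L}2^j\binom sj$ values taken on $\mathcal P_L$. We have $e(\tau)\le\|r(\tau)\|$. Since $I-\Pi_\sigma$ vanishes on $\mathcal W(\sigma)$, we also have $\|r(\sigma)\|\le\kappa\,e(\sigma)$ for $\sigma\in\mathcal P_L$. The triangle inequality finishes the proof. □

*Proof of Theorem 3.1.* Under Assumption 2.1, the hypotheses of Theorem 3.2 hold. A candidate is valid exactly when $r(\tau)=(I-\Pi_\tau)\hat T$ vanishes, and $r$ has degree at most $L$.

Now suppose Assumption 2.2. Let $x=(x_{i,l})$ be the reference windows, and let $\omega=(\omega_b)$ be the reference values at lags $L+1,\dots,L+m$. For $z\in\mathbb R$, put $F_z(x)=\Pr(T_0\le z\mid x)$. The reference is valid, so $F_z(x)$ is also the conditional probability given all windows. Thus $\tau$ is valid if and only if every $F_z(x)$ is almost surely a function of the windows of $\tau$.

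These windows are $y_{i,l}=G_{\tau_i,l}(x,\omega)$. Here $G_{\tau_i,l}$ is smooth and depends only on $x_{i,l}$, on the $x_{j,l'}$ with $l'>l$, and on $\omega$. It is a diffeomorphism in $x_{i,l}$. Solving successively for lags $L,L-1,\dots,1$ shows that $\Psi_\tau(x,\omega)=(y,\omega)$ is a diffeomorphism of $\mathbb R^{s(L+m)}$.

The laws of $(x,\omega)$ and of $(y,\omega)$ therefore both have the same null sets as Lebesgue measure. A bounded measurable function of $(y,\omega)$ is almost everywhere a function of $y$ exactly when its distributional derivatives in $\omega$ vanish. We apply this to $F_z\circ\Psi_\tau^{-1}$ and use the chain rule for distributions. It follows that $\tau$ is valid if and only if $V^\tau_bF_z=0$ for all $b$ and $z$, where
$$V^\tau_b=\partial_{\omega_b}+\sum_{i,l}v^\tau_{b,i,l}\,\partial_{x_{i,l}}$$
is differentiation in $\omega_b$ with $y$ and the rest of $\omega$ held fixed. The equations $V^\tau_b\,y_{i,l}=0$ determine its smooth coefficients:
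$$v^\tau_{b,i,l}=-\frac{\partial_{\omega_b}G_{\tau_i,l}+\sum_{j}\sum_{l'>l}v^\tau_{b,j,l'}\,\partial_{x_{j,l'}}G_{\tau_i,l}}{\partial_{x_{i,l}}G_{\tau_i,l}} .$$

As functions of $(x,\omega)$, the derivatives of $G_{\tau_i,l}$ depend on the candidate only through $\tau_i$. By downward induction on $l$, the map $\tau\mapsto v^\tau_{b,i,l}$ has degree at most $L-l+1$. Hence $r(\tau)=(V^\tau_bF_z)_{b,z}$, with values in families of distributions, has degree at most $L$. Its zeros are the valid candidates.

In both settings, items 1 and 2 follow from Lemma A.2. Item 3 follows from these items, Lemma A.1, and the inequality $(1-1/K)^{K\ln(1/\alpha)}\le\alpha$. □

In the next two proofs the window of $T$ can be ignored. Indeed, $\varepsilon[l]$ occurs in $T[l]$, but neither in $\hat T$ nor in any other window variable. So $T[l]$ has coefficient zero in every representation of $\hat T$.

*Proof of Theorem 5.1.* Here $\hat T=\sum_iX^i[1]$. The variable $X^i[1]$ is orthogonal to $E_i$ but not to $\hat T$. Hence Assumption 2.1 holds and every blanket meets every class. Assumption 2.2 holds with $m=1$.

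Suppose $\tau$ contains a copy of $X^j$ for some $j\le d$. For $i\le d$, apply the identity
$$X^i[l]=Y^i[l]-aX^{i^+}[l+1]$$
repeatedly, starting from $l=1$, until a class is reached in which $\tau$ has a copy of the original. This takes at most $d-1\le L-1$ steps. So $X^i[1]\in\mathcal W(\tau)$ for every $i$, and $\tau$ is valid.

Suppose instead that $\tau$ contains $Y^1,\dots,Y^d$. The vector
$$\varphi=\sum_{i\le d}\sum_{l=1}^{L+1}(-a)^{1-l}X^i[l]$$
is orthogonal to $\mathcal W(\tau)$. Also $\langle\varphi,\hat T\rangle=d$ and $\|\varphi\|^2\le d/(1-a^{-2})$. Therefore $e(\tau)^2\ge d(1-a^{-2})>0$. If $s\le L$, then $\operatorname{Var}\hat T=d$, which gives the variance statement.

Thus a set is a blanket exactly when it meets every class and its intersection with $C_1\cup\dots\cup C_d$ is not $\{Y^1,\dots,Y^d\}$. For comparison, take the same construction with $a=0$. There every set meeting all classes is a blanket, and the product is exact.

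Now permute the series within the first $d$ classes, keeping fixed the positions labelled as the reference. Assumption 2.1 is unaffected. At least $(k-1)^2k^{d-2}\ge k^d/4$ placements of $Y^1,\dots,Y^d$ keep both $Y^1$ and $Y^2$ out of the reference. For these placements, all of $\mathcal P_1$ is valid and the product is not exact.

Run the algorithm with the same random bits on one such placement and on the instance $a=0$. The runs agree until the algorithm tests a set whose intersection with the first $d$ classes is that placement. On the instance $a=0$, this must therefore happen with probability at least $1/3$. Each test serves at most one placement, so the expected number of tests is at least $k^d/12$. □

*Proof of Theorem 5.2.* The variables
$$P^i[1],\ P^i[L],\ Q^i[1],\ Q^i[L],\ \xi[1],\ D^b[1],\ D^b[L],\ Z^b[L]\tag{4}$$
are linearly independent. Indeed, $Z^b[L]$ alone contains $D^b[2L-1]$, and the others are distinct noise values. Their span $M$ also contains $Z^b[1]=R^b[1]+D^b[L]$.

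Since $\xi[1]=P^1[L]-Q^1[L]-Z^{n+1}[1]+D^{n+1}[L]$ lies in the span of the windows,
$$\hat T=\sum_iP^i[1]+\xi[1]+\sum_b\big(D^b[1]+Z^b[L]\big)\in M .$$

Consider a value of a series in a class at a lag in $\{1,\dots,2L-2\}\setminus\{1,L\}$. It involves only noise values at lags not congruent to $1$ modulo $\Delta$, so it is orthogonal to $M$. Hence a collection of class values at lags $1,\dots,2L-2$ fails to span $\hat T$ exactly when some linear functional $\lambda$ on $M$ vanishes on its members at lags $1$ and $L$, but not on $\hat T$.

For each class we define such a functional on the basis (4). Give it the value one on

- $P^i[1]$ and $Q^i[1]$, for the class $\{P^i,Q^i\}$;
- $D^b[1]$, for the class $\{D^b\}$;
- $Z^b[L]$, for the class $\{Z^b\}$;

and the value zero on the rest of (4). In each case $\lambda(\hat T)=1$, and $\lambda$ vanishes on all other classes at lags $1$ and $L$. So the weakened assumption holds, and every blanket meets every class.

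Now let a candidate use $Q^i$ exactly for $i\in J$, and let $\lambda$ vanish on its values at lags $1$ and $L$. Then $\lambda(R^b[1])=0$ for all $b$. Put $w=\lambda(\xi[1])$.

- The equations for $R^1,\dots,R^n$ give $\lambda(P^i[1])=\lambda(Q^i[1])=0$, so $\lambda(\hat T)=w$.
- Those for $R^{n+1},\dots,R^{2n}$ give $(\lambda(P^i[L]),\lambda(Q^i[L]))=(w,0)$ for $i\in J$, and $(0,-w)$ otherwise.
- The equation for $R^0$ becomes $w\,(\sum_{i\in J}c_i-q)=0$.

Conversely, if $\sum_{i\in J}c_i=q$, these values with $w=1$ define such a functional. Thus the candidate is invalid if and only if $\sum_{i\in J}c_i=q$.

All of $\mathcal P_1$ is valid because $q>\max_ic_i$. For $c_1=\dots=c_n=1$ and $q=n\ge 2$, the only invalid candidate swaps $n$ series, and $n$ is arbitrary. Finally, unsoundness on this family is the Subset Sum problem, which is NP-complete [Kar72]. The restriction $q>\max_ic_i$ is harmless, since larger items can be discarded and an item equal to $q$ settles the instance. □

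*Proof of Theorem 5.3.* Put $\theta_h=\beta^h_{h-L-1}$ for $0\le h\le L$. Then $\theta_L=T_0$, and $\theta_0$ is a fair bit determined before the window.

Consider a candidate with $n$ swaps. For $1\le h\le L$, let $\Sigma_h$ be the sum of the $h$-th components of its series at time $h-L-1$. This time lies inside the window. Modulo $2^h$ we have $\Sigma_h=\sum_iU^{i,h}_{h-L-1}+n\theta_{h-1}$, and therefore
$$\theta_h=\mathbf 1\big[\Sigma_h+(2^{h-1}-1-n)\,\theta_{h-1}\equiv0\pmod{2^h}\big].\tag{5}$$

Suppose $n<2^L-1$, and let $2^{h-1}$ be the largest power of two dividing $n+1$. Then $h\le L$, and the coefficient of $\theta_{h-1}$ in (5) vanishes modulo $2^h$. So $\theta_h$ is a function of the candidate's windows. By (5), so are $\theta_{h+1},\dots,\theta_L$. The candidate is valid.

Suppose $n=2^L-1$. Given all reference values before time $-L$, the candidate's windows are a bijective image of the reference windows. They are therefore uniform and independent of $\theta_0$. The event $\Sigma_1=\dots=\Sigma_L=0$ has positive probability. On this event (5) reads $\theta_h=1-\theta_{h-1}$ for every $h$, so $T_0$ is a fair bit given the candidate's windows. By the case $n=0$, however, $T_0$ is a function of the reference windows. The candidate is invalid. □
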